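# Uncertain Project Networks: The Asymptotic Value of Splitting in Extended Affinely Adjustable Robust Counterparts

Claude

*Autonomous unpublished manuscript*

Chen and Zhang introduced the splitting-based extended affinely adjustable robust counterpart and tested it on small grid-shaped project networks. In this paper, we determine what it achieves on large ones. We measure a counterpart by its *reserve*: the earliest due date it can guarantee without shortening activities, less the nominal makespan. Consider an $n\times n$ grid with unit deviations, paths of equal nominal length, and a Euclidean uncertainty ball of radius $\Omega$. We prove that the reserve under splitting is $(1+o(1))\,\Omega n\sqrt{2\pi/\ln n}$, whereas affine rules need $\Theta(n)$ and the optimum is $\Omega\sqrt{2n}$. The mechanism is electrical: affine rules treat activities as resistors, and splitting adds diodes. We also find the sharp asymptotic effect of limited memory and of asymmetric bounds. On such grids in dimension $d\ge2$ with an $\ell_p$ ball, $1<p<\infty$, splitting beats affine rules by an unbounded factor exactly when $p\le d/(d-1)$. In the planar Euclidean case, the expected reserve remains $n^{1-o(1)}$ when independent exponential nominal times are attached to the events.

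*Subject classifications:* programming: robust; project management: networks.

*Area of review:* Optimization.

## 1. Introduction

Multistage optimization under uncertainty is usually made tractable by restricting how decisions respond to the data. The adjustable robust counterpart (ARC) of Ben-Tal et al. (2004) allows arbitrary responses, and their affinely adjustable robust counterpart (AARC) allows affine ones. Chen and Zhang (2009) proposed the extended affinely adjustable robust counterpart (EAARC). In its splitting-based version, which is related to the segregated rules of Chen et al. (2008), decisions are affine in the positive and negative parts of the uncertainties.

Project networks are a standard application of these methods (Chen et al. 2007, Cohen et al. 2007, Fu et al. 2012). Chen and Zhang tested splitting on planar grids with a few dozen activities, using a Euclidean ball intersected with a box as the uncertainty set. The gain over the AARC was typically a few percent. It rose with the size of the grid, hardly changed when old information was discarded, and depended on the asymmetry of the box in a way that they left unexplained.

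Our goal is to find out what happens to this benchmark as the network grows. Does splitting gain a few percent, or does it close the gap to the ARC? We study the *reserve*, the time that a counterpart must add to the nominal makespan to guarantee completion without shortening any activity. For an $n\times n$ grid with unit deviations, paths of equal nominal length, and a Euclidean ball of fixed radius $\Omega$, the answer is as follows.

| Counterpart | Complete information | Memory $L$, with $L\to\infty$ and $L\le n$ |
|---|---|---|
| AARC | $\Theta(n)$ | $\Theta(n)$ |
| Splitting-based EAARC | $\sim\Omega n\sqrt{2\pi/\ln n}$ | $\sim\Omega n\sqrt{2\pi/\ln L}$ |
| ARC | $\Omega\sqrt{2n}$ | $\Theta(n/\sqrt L)$ |

Splitting therefore gains an unbounded factor, but only of order $\sqrt{\ln n}$. The middle row is our main result, and it persists under fixed box constraints. If activities can finish early by at most a small amount $\rho_-$, the AARC behaves like splitting with memory $1/\rho_-$. The logarithm is the one behind the recurrence of planar random walk. Accordingly, the unbounded gain disappears in three dimensions, and it also disappears for $\ell_p$ balls with $2<p<\infty$.

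The closest earlier result that we know is due to Wiesemann et al. (2012). They give a chain of parallel pairs of activities on which affine rules miss the worst-case makespan by an amount proportional to the length of the chain. Their uncertainty set is an $\ell_1$ ball, which splitting lifts to a simplex, so the example places no limit on splitting. Bertsimas and Goyal (2012), Ben-Tal et al. (2020), and Thomä et al. (2024b) bound the worst-case ratios of affine and piecewise affine rules over whole classes of covering problems. Thomä et al. (2024a) show that the liftings of Georghiou et al. (2015) need additional cuts to improve on affine rules in robust problems. These results do not determine the optimal value of the splitting-based counterpart on a given family of networks. We determine it on the planar grid, including the leading constant. Our lower bound also applies to continuous separable piecewise affine rules with fixed breakpoints, whatever cuts are added.

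We borrow logarithmic potentials and flows built from random rays and Pólya urns from the theory of electrical networks (Lyons and Peres 2016, Levin and Peres 2010). The additional difficulty here is that every activity needs its own flow, and all these flows must fit together under one distribution on paths.

We state the model in §2 and reformulate it in §3. The planar grid is analyzed in §4. In §5, we treat other dimensions, other norms, and random nominal durations. We conclude in §6.

## 2. Robust Counterparts of a Project Network

A project network is an acyclic directed graph with start event $s$, final event $f$, and a set $E$ of $N$ arcs, each lying on an $s$–$f$ path. Arc $e$ runs from event $e^-$ to event $e^+$ and has duration $t_e+\epsilon_ez_e$, where $t_e,\epsilon_e\ge0$. The primitive uncertainties range over
$$\Gamma=\{\mathbf z:\ -\rho_-\le z_j\le\rho_+\ \ \forall j\in E,\ \ \|\mathbf z\|_p\le\Omega\},$$
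where $0\le\rho_-\le\infty$, $0<\rho_+\le\infty$, and $\Omega>0$. We take $p=2$ except where stated, and write $1/p+1/q=1$.

Following Chen and Zhang, fix a *memory* $L\in\{1,2,\dots,\infty\}$. Arc $j$ belongs to the information set $I_i$ of event $i$ if some directed path of at most $L$ arcs begins with $j$ and ends at $i$. We append a terminal arc with $t=\epsilon=0$ from $f$ to a new event $\infty$, put $I_\infty=\emptyset$, and call the enlarged arc set $\bar E$. The problem is
$$\min\ x_\infty\quad\text{s.t.}\quad x_s=0,\qquad x_{e^+}-x_{e^-}\ge t_e+\epsilon_ez_e\quad\forall e\in\bar E,\ \mathbf z\in\Gamma.\tag{1}$$

In the ARC, $x_i$ is any function of $(z_j)_{j\in I_i}$. In the AARC, it is an affine function. In the splitting-based EAARC, it is affine in $(v_j,w_j)_{j\in I_i}$, and the constraints are imposed, with $\mathbf z=\mathbf v-\mathbf w$, on
$$\Lambda=\{(\mathbf v,\mathbf w)\ge\mathbf 0:\ -\rho_-\le v_j-w_j\le\rho_+\ \ \forall j,\ \ \|\mathbf v+\mathbf w\|_p\le\Omega\}.$$

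Let $T$ be the largest nominal length of an $s$–$f$ path. Subtracting $T$ from the three optimal values gives the reserves
$$R_{\rm ARC}\le R_{\rm EAARC}\le R_{\rm AARC}.$$
The network is *balanced* if every $s$–$f$ path has nominal length $T$. A grid is balanced, for example, if $t_e$ depends only on the direction of $e$.

The model of Chen and Zhang also has a due date and resources $y_e\ge0$, chosen at $e^-$, that shorten the activities. Its objective is $Cx_f+\sum_eb_ey_e$. Suppose that $L=\infty$ and, as in their data, $C\le\min_e b_e$. Then $x_i+\sum_{j\in I_i}y_j$ is a rule of the same class that satisfies the precedence constraints without resources and costs no more. Hence the optimal cost of a counterpart with reserve $R$ is at least $C(T+R)$. Equality holds if $\mathbf y=\mathbf 0$ is allowed and the due date is at least $T+R$.

## 3. Constraint Reformulation

A *response* is an array $(\varphi_i^j)$ with $\varphi_i^j=0$ whenever $j\notin I_i$. Its *residual* on $e\in\bar E$ is the vector $\mathbf g_e\in\mathbb R^E$ with entries
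$$g_e^j=\epsilon_j[e=j]+\varphi^j_{e^-}-\varphi^j_{e^+},$$
where $[\cdot]$ is the indicator of a statement. We write $(\mathbf g)_+$ and $(\mathbf g)_-$ for positive and negative parts. Let $\mathcal P$ be the set of $s$–$\infty$ paths and $\mathcal A$ the convex hull of their incidence vectors.

**LEMMA 1.** *For every $p$,*
$$T+R_{\rm AARC}=\inf_\varphi\max_{P\in\mathcal P}\sum_{e\in P}\Big(t_e+\max_{\mathbf z\in\Gamma}\mathbf g_e'\mathbf z\Big),\tag{2}$$
$$T+R_{\rm EAARC}\le\inf_\varphi\max_{P\in\mathcal P}\sum_{e\in P}\big(t_e+\Omega\|(\mathbf g_e)_+\|_q\big).\tag{3}$$
*Equality holds in (3) if $\rho_-=\rho_+=\infty$.*

PROOF. For the rule $x_i=x_i^0+\sum_j\varphi_i^jz_j$, the constraint of arc $e$ reads $x^0_{e^+}-x^0_{e^-}\ge t_e+\mathbf g_e'\mathbf z$. The least feasible $x^0_\infty$ is a longest path length, which gives (2).

For the rule $x_i=x_i^0+\sum_j(\varphi_i^jv_j+\psi_i^jw_j)$, the right-hand side becomes $t_e+\mathbf g_e'\mathbf v+\tilde{\mathbf g}_e'\mathbf w$, where $\tilde g_e^j=-\epsilon_j[e=j]+\psi^j_{e^-}-\psi^j_{e^+}$. If $\psi=0$, this is at most $t_e+\Omega\|(\mathbf g_e)_+\|_q$ on $\Lambda$. If $\rho_\pm=\infty$, that value is reached at a point with $\mathbf w=\mathbf 0$, whatever $\psi$ is. □

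We call the term added to $t_e$ in (2) or (3) the *buffer* of $e$.

**EXAMPLE 1.** Take a planar grid with $\epsilon_e=\Omega=1$ and $\rho_\pm=\infty$. Let $\varphi^j$ equal $c$ at $j^+$ and zero elsewhere. The residual of an interior arc has the entries $1-c,\ c,\ c,\ -c$. The last entry comes from the other arc with the same head: if that activity finishes early, an affine rule advances the common event. Splitting removes this entry. The smallest buffer is $\sqrt{3/4}$ for the AARC and $\sqrt{2/3}$ for the EAARC.

For any network, the difference between the two counterparts has an electrical description. Given conductances $\kappa_e>0$, $e\in\bar E$, define
$$\mathcal C_j^{\rm AARC}(\boldsymbol\kappa)=\inf_{\varphi^j}\sum_e\kappa_e(g_e^j)^2,\qquad \mathcal C_j^{\rm EAARC}(\boldsymbol\kappa)=\inf_{\varphi^j}\sum_e\kappa_e(g_e^j)_+^2.$$
Place a battery of voltage $\epsilon_j$ in arc $j$, and ground every event that does not know $z_j$. The first quantity is the power dissipated if the arcs are resistors. The second is the power dissipated if each resistor is in series with an ideal diode (see Dennis 1959 for such circuits).

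**THEOREM 2.** *If $p=2$ and $\rho_\pm=\infty$, then for $\ast\in\{{\rm AARC},{\rm EAARC}\}$,*
$$T+R_\ast=\max_{\boldsymbol\alpha\in\mathcal A}\Big\{\mathbf t'\boldsymbol\alpha+\Omega\inf_{\boldsymbol\kappa>\mathbf 0}\Big(\sum_e\frac{\alpha_e^2}{\kappa_e}\Big)^{1/2}\Big(\sum_j\mathcal C_j^\ast(\boldsymbol\kappa)\Big)^{1/2}\Big\}.$$

PROOF. In Lemma 1, replace $\mathcal P$ by the compact convex set $\mathcal A$. The objective is linear in $\boldsymbol\alpha$ and convex in $\varphi$, so the maximum and the infimum may be interchanged. Next substitute
$$\Omega\alpha_e\|\mathbf g\|_2=\tfrac12\inf_{\kappa_e>0}\big(\Omega^2\alpha_e^2/\kappa_e+\kappa_e\|\mathbf g\|_2^2\big).$$
The infimum over $\varphi$ now separates by $j$. Each $\mathcal C_j^\ast$ is homogeneous of degree one, and optimizing the scale of $\boldsymbol\kappa$ gives the formula. □

On a grid of resistors, the current reaches the ground at once, backward along another arc entering $j^+$. Diodes force it forward until $z_j$ is forgotten or the project ends. In the plane, the resistance of this journey is logarithmic in its length.

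For lower bounds we use the following network form of the dual problems of Chen and Zhang. A *certificate* consists of $\boldsymbol\alpha\in\mathcal A$ and numbers $\beta_e^j$, for $e\in\bar E$ and $j\in E$, such that:

(i) each flow $\beta^j$ is conserved at every event $i$ with $j\in I_i$;

(ii) $\boldsymbol\beta_e=(\beta_e^j)_{j\in E}$ lies in $\alpha_e\Gamma$ for every $e\in\bar E$.

Its *value* is $\sum_j\epsilon_j\beta_j^j$.

**LEMMA 3.** *Given a certificate, every feasible affine rule satisfies*
$$x_\infty\ge\mathbf t'\boldsymbol\alpha+\sum_j\epsilon_j\beta_j^j.$$
*If $0\le\beta_e^j\le\delta\alpha_e$ for all $e,j$ and some $\delta>0$, the same bound holds for every feasible rule that is affine on $\Gamma_\delta=\Gamma\cap[0,\delta]^E$. In particular, nonnegative certificates bound the splitting-based EAARC.*

PROOF. Evaluate the constraint of each arc with $\alpha_e>0$ at $\mathbf z=\boldsymbol\beta_e/\alpha_e$, multiply by $\alpha_e$, and add. This gives $x_\infty\ge\mathbf t'\boldsymbol\alpha+\sum_j\sum_e\beta_e^jg_e^j$. By (i), all terms containing $\varphi$ cancel.

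In the second case, these scenarios lie in $\Gamma_\delta$. This set has nonempty interior, so the coefficients of the rule on it form a response, and the same argument applies. A splitting rule evaluated at $((\mathbf z)_+,(\mathbf z)_-)$ is affine on every $\Gamma_\delta$. □

## 4. The Splitting-Based EAARC on the Planar Grid

The $H\times W$ grid has events $\{0,\dots,W\}\times\{0,\dots,H\}$. Its arcs point right (direction 1) or up (direction 2). In this section, arcs of direction $k$ have a common deviation $\epsilon_{(k)}>0$. Put
$$D=W+H,\qquad a_1=W/D,\qquad a_2=H/D,\qquad\bar\epsilon=\big(\epsilon_{(1)}^2+\epsilon_{(2)}^2\big)^{1/2}.$$

**THEOREM 4.** *Let $p=2$, and fix $\Omega$, $\rho_+$, $\epsilon_{(1)}$, $\epsilon_{(2)}$, and $c_0>0$. For balanced grids with $a_1,a_2\ge c_0$,*
$$R_\ast=(1+o(1))\,\Omega\bar\epsilon\sqrt{\frac{\pi HW}{\ln m_\ast}}\qquad\text{as }m_\ast\to\infty,\tag{4}$$
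*where*
$$m_{\rm EAARC}=\min\{D,L\},\qquad m_{\rm AARC}=\min\{D,L,1/\rho_-\}.$$
*The error is uniform in $H,W,L,\rho_-$, and $\mathbf t$. The upper bound in (4) also holds for unbalanced grids.*

Until the end of the proof, implied constants depend only on the fixed parameters. We first construct a potential and a flow whose energies match. Let $Q=\mathbb Z_+^2$, let $|u|=u_1+u_2$, and let $\mathbf 1_k$ be the $k$th unit vector.

**LEMMA 5.** *Let $\ell\ge2$ be an integer.*

*(a) There is a coordinatewise nonincreasing $\Phi:Q\to[0,1]$, with $\Phi(0)=1$ and $\Phi(u)=0$ for $|u|\ge\ell$, such that for $k=1,2$,*
$$\sum_{u\in Q}\big(\Phi(u)-\Phi(u+\mathbf 1_k)\big)^2\le\frac{\pi a_1a_2}{4a_k^2\ln\ell}+O\Big(\frac1{\ln^2\ell}\Big).$$

*(b) There is a random infinite directed path from $0$ with the following properties. It visits $u\ne0$ with probability $\mu(u)=O(1/|u|)$. The probabilities $\theta_k(u)$ that it uses the arcs $(u,u+\mathbf 1_k)$ satisfy*
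$$\sum_{u\in Q,\ |u|<\ell}\theta_k(u)^2\le\frac{a_k^2\ln\ell}{\pi a_1a_2}+O(1).$$

PROOF. Use the coordinates $u=(a_1r\cos\omega,\ a_2r\sin\omega)$. On the quadrant, $|u|\le r\le|u|/c_0$. Put $F_k=\partial_k\ln r=u_k/(a_k^2r^2)$.

The function $F_k^2$ is smooth away from the origin and homogeneous of degree $-2$. Its value at $u\in Q\setminus\{0\}$ therefore differs from its integral over $u+[0,1]^2$ by $O(|u|^{-3})$, which is summable. Replacing the union of these squares for $0<|u|<\ell$ by the part of the quadrant with $1\le r\le\ell$ changes the integral by $O(1)$. The area element is $a_1a_2r\,dr\,d\omega$, so
$$\sum_{u\in Q,\ 0<|u|<\ell}F_k(u)^2=\frac{\pi a_1a_2}{4a_k^2}\ln\ell+O(1).\tag{5}$$

For (a), let $\Phi$ be $1-\ln r/\ln\ell$ truncated to $[0,1]$, with $\Phi(0)=1$. The difference $\Phi(u)-\Phi(u+\mathbf 1_k)$ is $O(1/\ln\ell)$ at $u=0$ and vanishes for $|u|\ge\ell$. At all other points it is at most $(F_k(u)+O(|u|^{-2}))/\ln\ell$. Now apply (5).

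For (b), draw a ray from the origin with $\omega$ uniform on $(0,\pi/2)$. List the unit squares centered at lattice points that it crosses. Almost surely their centers form a directed path. This path uses $(u,u+\mathbf 1_k)$ exactly when the ray crosses the common side of the two squares. The probability of this is at most $2/\pi$ times the variation of $\omega$ along that side. Since $|\partial_{3-k}\,\omega|=a_k^2|F_k|/(a_1a_2)$,
$$\theta_k(u)\le\frac{2a_k^2}{\pi a_1a_2}F_k(u)+O(|u|^{-2})\qquad(u\ne0).$$
Both claims follow, using (5) and $\mu=\theta_1+\theta_2$. □

PROOF OF THEOREM 4. Write $m=m_\ast$.

*Upper bound.* Let $\ell=\lfloor m/\ln m\rfloor$, and extend $\Phi$ by zero outside $Q$. For grid events $i$, set $\varphi_i^j=\epsilon_j\Phi(i-j^+)$. This is a response because $\ell\le L$.

Let $e$ have direction $k$. If $u=e^--j^+\in Q$, then $g_e^j=\epsilon_j(\Phi(u)-\Phi(u+\mathbf 1_k))$. Each $u$ arises from at most one arc $j$ of each direction. If $e^--j^+\notin Q$, then
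$$g_e^j=\epsilon_j\big([e=j]-\Phi(e^+-j^+)\big)\in[-\epsilon_j,0].$$
Such an entry is nonzero only if $e^+-j^+$ is one of at most $\ell$ points on an axis of $Q$. Hence
$$\|(\mathbf g_e)_+\|_2\le(1+o(1))\frac{\bar\epsilon}{2a_k}\sqrt{\frac{\pi a_1a_2}{\ln\ell}},\qquad\|(\mathbf g_e)_-\|_1=O(\ell).$$
The terminal residual is nonnegative and has Euclidean norm $O(\ell)=O(D/\ln m)$.

Every path has $a_kD$ arcs of direction $k$, and $\ln\ell\sim\ln m$. Thus (3) gives the upper bound for the EAARC. For the AARC, use (2) and
$$\max_{\mathbf z\in\Gamma}\mathbf g'\mathbf z\le\Omega\|(\mathbf g)_+\|_2+\rho_-\|(\mathbf g)_-\|_1.$$
The extra term contributes $O(\rho_-\ell D)=O(D/\ln m)$ along a path.

*Lower bound.* Now put
$$\ell=\min\big\{\lceil m\rceil,\ \lceil D/\sqrt{\ln D}\rceil\big\},\qquad h=\frac D{(\ln D)^{1/4}},\qquad\gamma=\frac1{2h}.$$
Then $\ell\to\infty$, $\ell=o(h)$, and $h=o(D)$. At least one of the following cases holds:

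- (A) $\ell=\lceil D/\sqrt{\ln D}\rceil$;
- (B) $\ell\ge L$;
- (C) the counterpart is the AARC and $\ell\ge1/\rho_-$.

*Step 1: a uniform flow along the diagonal.* A lattice point $i$ has *level* $|i|=i_1+i_2$ and *offset* $\xi(i)=i_1-a_1|i|$. A step right adds $a_2$ to the offset, and a step up subtracts $a_1$.

Let $\nu_0=\lceil(h+1)/c_0\rceil$ and $\eta\in[-h,h]$. On each level in $[\nu_0,D-\nu_0]$, take the unique point with $\xi(i)\le\eta<\xi(i)+1$. These points form a directed path, which lies in the grid by the choice of $\nu_0$. Extend it to a path $P_\eta\in\mathcal P$ in a way that depends only on its endpoints, and put
$$\alpha_e=\gamma\int_{-h}^h[e\in P_\eta]\,d\eta.$$
Then $\boldsymbol\alpha\in\mathcal A$.

Call an arc *regular* if both ends have level in $[\nu_0,D-\nu_0]$ and offset in $[-h+1,h-1]$. A regular arc leaving $i$ lies on $P_\eta$ when $\eta-\xi(i)\in[a_2,1)$ if it points right, and when $\eta-\xi(i)\in[0,a_2)$ if it points up. So $\alpha_e=\gamma a_k$ on regular arcs of direction $k$.

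*Step 2: one radial flow for each activity.* Let $J$ consist of the arcs whose heads have level in $[\nu_0+1,D-\nu_0-\ell]$ and offset at most $h-\ell-3$ in absolute value. It contains $(1-o(1))D/\gamma$ arcs of each direction.

For $j\in J$, let $\zeta^j$ equal $1$ on $j$ and $\theta_k(u)$ on the arc of direction $k$ leaving $j^++u$, for $u\in Q$ with $|u|<\ell$. Let it be zero elsewhere. This flow uses only regular arcs. It is conserved except at $j^-$, which does not know $z_j$, and at the *endpoints* $j^++u$ with $u\in Q$ and $|u|=\ell$. Each endpoint receives mass $\mu(u)=O(1/\ell)$. By Lemma 5(b), every $e\in\bar E$ satisfies
$$\gamma\,\big\|(\epsilon_j\zeta_e^j)_{j\in J}\big\|_2\le(1+o(1))\,\alpha_e\bar\epsilon\sqrt{\frac{\ln\ell}{\pi a_1a_2}},\qquad 0\le\gamma\zeta_e^j\le\frac{\alpha_e}{c_0}.\tag{6}$$

*Step 3: disposing of the mass at the endpoints.* We construct corrections $\chi^j$ such that $\zeta^j+\chi^j$ satisfies (i) and
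$$\gamma\,\big\|(\chi_e^j)_{j\in J}\big\|_2\le o\big(\sqrt{\ln\ell}\big)\,\alpha_e,\qquad\gamma|\chi_e^j|\le O(1/\ell)\,\alpha_e.\tag{7}$$

In case (A), we send the mass to $\infty$ along the paths $P_\eta$. Put $\mu^j(\eta)=\mu(u)$ if $P_\eta$ passes through the endpoint $j^++u$, and $\mu^j(\eta)=0$ if it meets no endpoint of $j$. Define
$$\chi_e^j=\int_{-h}^h\mu^j(\eta)\,\big[e\in P_\eta,\ |e^-|\ge|j^+|+\ell\big]\,d\eta.$$
Each endpoint lies on $P_\eta$ for a unit interval of $\eta$, so exactly the arriving mass is carried away. For fixed $\eta$, the condition $\mu^j(\eta)\ne0$ forces $|\xi(j^+)-\eta|\le\ell+1$, which holds for $O(D\ell)$ arcs $j$. Therefore
$$\|(\mu^j(\eta))_j\|_2=O\big(\sqrt{D/\ell}\big)=O\big((\ln\ell)^{1/4}\big).$$
Minkowski's inequality and the definition of $\alpha_e$ give the first part of (7). The second follows from $\mu^j(\eta)=O(1/\ell)$.

In case (B), the endpoints have forgotten $z_j$, and we take $\chi^j=0$.

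In case (C), for each endpoint $j^++u$, let $\chi^j$ equal $-\mu(u)$ on the horizontal segment from $j^++(-1,u_2)$ to $j^++u$. These segments are disjoint and regular, and each begins at an event that does not know $z_j$. A given arc is used for $O(\ell^2)$ indices $j$, each time with magnitude $O(1/\ell)$. This proves (7).

*Step 4: the certificate.* Put $\beta^j=\lambda\gamma\epsilon_j(\zeta^j+\chi^j)$ for $j\in J$, and $\beta^j=0$ otherwise. By (6) and (7), we have $\|\boldsymbol\beta_e\|_2\le\Omega\alpha_e$ for all $e$ with some
$$\lambda=(1-o(1))\frac\Omega{\bar\epsilon}\sqrt{\frac{\pi a_1a_2}{\ln\ell}}.$$
Moreover $\beta_e^j\le O(\lambda)\alpha_e$. In cases (A) and (B) we have $\beta\ge0$, and in case (C) we have $\beta_e^j\ge-O(\lambda\rho_-)\alpha_e$. Since $\lambda\to0$, condition (ii) holds for large $m$. The value of the certificate is at least
$$\lambda\gamma\big(1-O(1/\ell)\big)\sum_{j\in J}\epsilon_j^2=(1-o(1))\,\lambda\bar\epsilon^2D=(1-o(1))\,\Omega\bar\epsilon\sqrt{\frac{\pi HW}{\ln\ell}}.$$
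Balance gives $\mathbf t'\boldsymbol\alpha=T$, and $\ell\le\lceil m\rceil$. Lemma 3 completes the proof. □

**COROLLARY 6.** *Under the assumptions of Theorem 4, let $\min\{D,L\}\to\infty$.*

*(a) For fixed $\rho_-\in(0,\infty]$, we have $R_{\rm AARC}=\Theta(D)$. Hence $R_{\rm AARC}/R_{\rm EAARC}=\Theta\big(\sqrt{\ln\min\{D,L\}}\big)$.*

*(b) For fixed $\delta>0$, every feasible rule that is affine on $\Gamma_\delta$ has reserve at least $(1-o(1))R_{\rm EAARC}$.*

PROOF. (a) The response $\varphi=0$ gives $O(D)$. Decreasing $\rho_-$ cannot increase $R_{\rm AARC}$. Decrease it to a sufficiently small positive constant and apply (4).

(b) The certificate for the EAARC satisfies $0\le\beta_e^j\le o(1)\alpha_e$, so the second part of Lemma 3 applies. □

Part (b) covers all continuous separable piecewise affine rules whose breakpoints lie in a fixed finite set, even if the exact convex hull of the lifted set is used. Chen and Zhang showed that further splitting is useless for their particular extended sets. On the balanced grid, further splitting at fixed points is asymptotically useless for every extended set.

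A breakpoint that shrinks with the network behaves differently. Introduce the auxiliary variables $\hat v_j=(z_j-\delta)_+$. Because $(z_j-\delta)_+\le z_j^2/(4\delta)$, a valid extended set is
$$\Lambda_\delta=\Big\{(\mathbf z,\hat{\mathbf v}):\ \mathbf z\in\Gamma,\ \ \hat v_j\ge\max\{0,z_j-\delta\}\ \ \forall j,\ \ \sum_j\hat v_j\le\frac{\Omega^2}{4\delta}\Big\}.$$
Shifted breakpoints with such an inequality are due to Ben-Tal et al. (2020) and Thomä et al. (2024b). We use them to locate the ARC.

**THEOREM 7.** *Consider a balanced network in which $\epsilon_e=1$ on $E$ and every $s$–$f$ path has $D$ arcs. Let $p=2$, $K=\min\{L+1,D\}$, and $\rho_+\ge\Omega/\sqrt K$. Then*
$$\frac{\Omega D}{\sqrt K}\le R_{\rm ARC}\le\frac{3\Omega D}{2\sqrt K},$$
*and $R_{\rm ARC}=\Omega\sqrt D$ if $L\ge D$. Both upper bounds are achieved by affine rules on $\Lambda_\delta$ with $\delta=\Omega/(2\sqrt K)$.*

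PROOF. Fix an $s$–$f$ path $e_1,\dots,e_D$. Let $\mathbf z^k\in\Gamma$ equal $\Omega/\sqrt K$ on the last $\min\{k,K\}$ arcs among $e_1,\dots,e_k$, and zero elsewhere. The event between $e_k$ and $e_{k+1}$ cannot distinguish $\mathbf z^k$ from $\mathbf z^{k+1}$. Adding the constraints of $e_k$ at $\mathbf z^k$, for $k=1,\dots,D$, gives the lower bound.

For the upper bound, take $x_i=x_i^0+\sum_j\varphi_i^j\hat v_j$. Set $\varphi_i^j=1-k/K$ if a path of $k<K$ arcs begins with $j$ and ends at $i\ne\infty$, and set $\varphi_i^j=0$ otherwise. This is well defined because all paths between two given events have the same number of arcs. Residual entries are at most $1/K$ on $E$ and at most $1$ on the terminal arc. Since $z_e\le\delta+\hat v_e$, the buffer $\delta+\Omega^2/(4\delta K)=\Omega/\sqrt K$ suffices on $E$. On the terminal arc, $\Omega\sqrt K/2\le\Omega D/(2\sqrt K)$ suffices.

If $L\ge D$, take $\varphi_i^j=[j\in I_i]$ instead. The residuals on $E$ are nonpositive, so the reserve is at most $\delta D+\Omega^2/(4\delta)=\Omega\sqrt D$. □

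For $1\ll L\le D$, the true reserve thus falls like $L^{-1/2}$, while the splitting reserve falls like $(\ln L)^{-1/2}$. On large balanced grids, insensitivity to memory is a property of the splitting rule rather than of the scheduling problem.

## 5. Other Norms, Dimensions, and Nominal Durations

We first show that the planar grid with a Euclidean ball is a borderline case. The $d$-dimensional grid has events $\{0,\dots,n\}^d$ and arcs in the $d$ positive coordinate directions. We now write $|u|=u_1+\dots+u_d$.

**THEOREM 8.** *Fix $d\ge2$ and $1<p<\infty$. Consider a balanced $d$-dimensional grid with $\epsilon_e=1$ on $E$, $L=\infty$, and $\Gamma$ the unit $\ell_p$ ball. Then $R_{\rm ARC}=(dn)^{1/q}$, $R_{\rm AARC}=\Theta(n)$, and*
$$R_{\rm EAARC}=\begin{cases}\Theta(n),&q<d,\\ \Theta\big(n/(\ln n)^{1-1/d}\big),&q=d,\\ \Theta(n^{d/q}),&q>d.\end{cases}$$

PROOF. With complete information, the ARC may let $x_i$ be the longest path length from $s$ to $i$. Hölder's inequality gives its value.

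*Upper bounds.* The response $\varphi=0$ gives reserve $dn$ for both counterparts. The response $\varphi_i^j=[j\in I_i]$ in (3) gives $N^{1/q}=O(n^{d/q})$.

For $q=d$, let $\ell=\lceil\sqrt n\rceil$ and $\Phi(u)=(1-\ln(1+|u|)/\ln\ell)_+$ on $\mathbb Z_+^d$. Define the response as in Theorem 4. For $e\in E$,
$$\|(\mathbf g_e)_+\|_d^d=O\Big(\sum_{k=1}^{\ell}\frac{k^{d-1}}{(k\ln\ell)^d}\Big)=O\big((\ln n)^{1-d}\big),$$
and the terminal buffer is $O(\ell)$.

*Lower bounds.* Extend each of the $d(n+1)^{d-1}$ axis-parallel lines of the grid to a path in $\mathcal P$. Let $\boldsymbol\alpha$ be the average of these paths, and put $\gamma=1/(d(n+1)^{d-1})$. Then $\alpha_e\ge\gamma$ for all $e$, and $\gamma N=n$.

For the AARC, choose for each arc $j$ a unit square containing it. Let $\beta^j$ be the circulation around that square with $\beta_j^j=\gamma/(8d)$. Each arc is used by fewer than $8d$ circulations, so this is a certificate. Its value is $n/(8d)$.

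For the EAARC, use the Pólya urn path, which steps from $u$ in direction $k$ with probability $(u_k+1)/(|u|+d)$. By induction, its position is uniform on each level. It therefore visits $u$ with probability $O((1+|u|)^{1-d})$.

Let $\ell=\lfloor n/2\rfloor$, and let $J$ consist of the $d\ell^d$ arcs with heads in $\{1,\dots,\ell\}^d$. For $j\in J$, let $\zeta^j$ be the unit flow that traverses $j$ and then follows the urn path for $\ell$ steps. For every arc $e$,
$$\sum_j(\zeta_e^j)^p=O(S),\qquad S=\sum_{k=1}^nk^{-(d-1)(p-1)}.$$

Let $\chi^j$ carry the mass at each endpoint to $\infty$, along the extended line of direction 1 through that endpoint. Each extended line receives mass $O(n^{1-d})$ from each $j$. The $p$th powers of these masses sum over $j$ to $O(n^{d+p-dp})=O(S)$. An arc $e$ lies on $\alpha_e/\gamma\ge1$ extended lines, so
$$\gamma\,\|(\zeta_e^j+\chi_e^j)_j\|_p\le O(S^{1/p})\,\alpha_e.$$
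Hence $\beta^j=\lambda\gamma(\zeta^j+\chi^j)$ is a nonnegative certificate for some $\lambda=\Theta(S^{-1/p})$. Its value is $\lambda\gamma|J|=\Theta(nS^{-1/p})$. In the three cases, $S^{1/p}$ has order $1$, $(\ln n)^{1-1/d}$, and $n^{1-d/q}$, respectively. □

The lower bounds so far use the ties among nominal path lengths. We finally show that nearly linear growth persists in a random model in which, almost surely, there are no ties. Attach independent exponential variables $X_i$ of mean one to the events of the $n\times n$ grid, and put $t_e=X_{e^+}$.

This is exponential last-passage percolation, and we use two published estimates. There is a constant $K_1$ such that the following hold for all sufficiently large $u$ with $1/2\le u_1/u_2\le2$.

- (F1) The expected length of the longest path from $0$ to $u$ is within $K_1|u|^{1/3}$ of $(\sqrt{u_1}+\sqrt{u_2})^2$ (Ledoux and Rider 2010; see also Basu et al. 2019).
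- (F2) With probability at least $1/2$, that path stays within distance $K_1|u|^{2/3}$ of the segment from $0$ to $u$ (Basu et al. 2021, Appendix C).

**THEOREM 9.** *In this random model, let $\epsilon_e=1$ on $E$, $p=2$, and $L=\infty$, and fix $\Omega$ and $\rho_+$. Then $R_{\rm ARC}\le\Omega\sqrt{2n}$ always. There are constants $c_1,c_2>0$ such that, for all large $n$ and every $\rho_-$,*
$$\frac{c_1n}{(\ln n)^2}\le\mathbb E\,R_{\rm EAARC}\le\frac{c_2n}{\sqrt{\ln n}}.$$

PROOF. The bound on the ARC follows as in Theorem 8. The upper bound on the EAARC is part of Theorem 4.

For the lower bound, let $M=\lceil M_0\ln^3n\rceil$, with the constant $M_0$ chosen below. Put $M'=\lfloor M^{2/3}\rfloor$ and $\hat n=\lfloor n/(2M)\rfloor$. Embed a coarse $\hat n\times\hat n$ grid, starting at $s$, with steps $(M+M',M-M')$ and $(M-M',M+M')$.

For a nonterminal coarse arc $A$, let $P_A$ be the longest path between its ends. It has $2M$ arcs. By (F1), its expected length is at least $4M-O(M^{1/3})$. For the terminal coarse arc, let $P_A$ be any fixed path from $(2M\hat n,2M\hat n)$ to $\infty$.

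Call a nonterminal coarse arc *good* if $P_A$ stays in the corridor of (F2). Coarse events on the same level are at least $M'$ apart, and corridors have width $O(M')$. So every original arc lies on at most $K_2$ good paths, for an absolute constant $K_2$.

Let $(\hat{\boldsymbol\alpha},\hat\beta)$ be the deterministic nonnegative certificate from Theorem 8 for the coarse grid, with $d=p=2$. Its value has order $\hat n/\sqrt{\ln\hat n}$, and each $\hat\beta^B$ is conserved except at $B^-$ and $\infty$. Define
$$\alpha_e=\sum_{A:\,e\in P_A}\hat\alpha_A,\qquad\beta_e^j=\frac\Omega{\sqrt{2MK_2}}\sum_{A:\,e\in P_A}\ \sum_{B\text{ good}:\,j\in P_B}\hat\beta_A^B.$$
Then $\boldsymbol\alpha\in\mathcal A$. Condition (i) holds because neither $\infty$ nor the first event of $P_B$ knows $z_j$ for $j\in P_B$. For each $A$, the Cauchy–Schwarz inequality gives
$$\sum_j\Big(\sum_{B\text{ good}:\,j\in P_B}\hat\beta_A^B\Big)^2\le2MK_2\sum_B(\hat\beta_A^B)^2\le2MK_2\,\hat\alpha_A^2.$$
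Thus $\|\boldsymbol\beta_e\|_2\le\Omega\alpha_e$. Also $0\le\beta_e^j\le\Omega\sqrt{K_2/(2M)}\,\alpha_e\le\rho_+\alpha_e$ for large $n$, so (ii) holds.

Keeping only the terms with $A=B$, the value of the certificate is at least $\Omega\sqrt{2M/K_2}\sum_{B\text{ good}}\hat\beta_B^B$. By (F2), its expectation is at least $c\,n/\sqrt{M\ln n}$, with $c>0$ independent of $M_0$. Moreover,
$$\mathbb E\,\mathbf t'\boldsymbol\alpha\ge2\hat n\big(4M-O(M^{1/3})\big),\qquad\mathbb E\,T\le4n+O(n^{1/3}).$$
Lemma 3 now gives
$$\mathbb E\,R_{\rm EAARC}\ge\frac{c\,n}{\sqrt{M\ln n}}-O\big(nM^{-2/3}+M+n^{1/3}\big)=\frac n{\ln^2n}\Big(cM_0^{-1/2}-O(M_0^{-2/3})-o(1)\Big).$$
A sufficiently large $M_0$ completes the proof. □

## 6. Conclusion

In this paper, we determine the asymptotic reserve of the splitting-based EAARC on balanced grids. For the planar grid with Euclidean uncertainty, splitting improves on affine rules by a factor of order $\sqrt{\ln n}$. It remains a factor of order $\sqrt{n/\ln n}$ above the ARC. More breakpoints at fixed positions do not change even the leading constant. With unit deviations and complete information, a single breakpoint of order $n^{-1/2}$ and one valid inequality close the gap.

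These results are asymptotic and concern the reserve. They do not predict the percentages observed on small grids with binding due dates. Two questions remain open. What is the correct power of the logarithm in Theorem 9? And does the expected reserve grow like $n^{1-o(1)}$ for the independent uniform nominal durations that Chen and Zhang used?

## References

Basu, R., S. Ganguly, L. Zhang. 2021. Temporal correlation in last passage percolation with flat initial condition via Brownian comparison. *Comm. Math. Phys.* **383** 1805–1888.

Basu, R., S. Sarkar, A. Sly. 2019. Coalescence of geodesics in exactly solvable models of last passage percolation. *J. Math. Phys.* **60** 093301.

Ben-Tal, A., O. El Housni, V. Goyal. 2020. A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. *Math. Programming* **182** 57–102.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Math. Programming* **99** 351–376.

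Bertsimas, D., V. Goyal. 2012. On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Programming* **134** 491–531.

Chen, X., Y. Zhang. 2009. Uncertain linear programs: Extended affinely adjustable robust counterparts. *Oper. Res.* **57**(6) 1469–1482.

Chen, X., M. Sim, P. Sun. 2007. A robust optimization perspective on stochastic programming. *Oper. Res.* **55**(6) 1058–1071.

Chen, X., M. Sim, P. Sun, J. Zhang. 2008. A linear decision-based approximation approach to stochastic programming. *Oper. Res.* **56**(2) 344–357.

Cohen, I., B. Golany, A. Shtub. 2007. The stochastic time–cost tradeoff problem: A robust optimization approach. *Networks* **49**(2) 175–188.

Dennis, J. B. 1959. *Mathematical Programming and Electrical Networks*. Technology Press and Wiley, New York.

Fu, N., H. C. Lau, P. Varakantham, F. Xiao. 2012. Robust local search for solving RCPSP/max with durational uncertainty. *J. Artificial Intelligence Res.* **43** 43–86.

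Georghiou, A., W. Wiesemann, D. Kuhn. 2015. Generalized decision rule approximations for stochastic programming via liftings. *Math. Programming* **152** 301–338.

Ledoux, M., B. Rider. 2010. Small deviations for beta ensembles. *Electronic J. Probab.* **15** 1319–1343.

Levin, D. A., Y. Peres. 2010. Pólya's theorem on random walks via Pólya's urn. *Amer. Math. Monthly* **117**(3) 220–231.

Lyons, R., Y. Peres. 2016. *Probability on Trees and Networks*. Cambridge University Press, New York.

Thomä, S., M. Schiffer, W. Wiesemann. 2024a. A note on piecewise affine decision rules for robust, stochastic, and data-driven optimization. arXiv:2409.10295.

Thomä, S., G. Walther, M. Schiffer. 2024b. Designing tractable piecewise affine policies for multi-stage adjustable robust optimization. *Math. Programming*. Also arXiv:2207.00403.

Wiesemann, W., D. Kuhn, B. Rustem. 2012. Robust resource allocations in temporal networks. *Math. Programming* **135** 437–471.
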